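\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setenumerate[1]{label=(\roman*),ref=(\roman*)}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{state}[thm]{Statement}

\newcommand{\T}{\mathbb{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Exp}{Exp}

\title{Minimum-energy control of a planar molecule by angle-dependent fields: normality, and existence outside a compact set of targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-symplectic description of a rotating planar molecule leads to a Schr\"odinger equation on the circle whose control is an arbitrary real square-integrable potential, depending on both time and angle. We study the energy needed to join exactly two unit states of $L^2$ in time $T$. Its infimum is at most $7\pi^2/(8T)$ and is a Lipschitz function of the target. Strictly abnormal controls exist, but every local minimizer is normal and has a costate of norm at most $2\pi/T$. This constant is optimal. The end points of the normal extremals with costate of norm exactly $2\pi/T$ lie in a compact subset of the sphere. A minimizer exists for every target outside that subset, and it is unique for a dense $G_\delta$ set of targets. For large $T$, a minimizer exists for all targets when the initial state is a plane wave.
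\end{abstract}

\section{Introduction}

The main example to which Barbero-Li\~n\'an and Mu\~noz-Lecanda~\cite{BM} apply their $k$-symplectic approach to optimal control is the equation of a bipolar molecule in the plane,
\begin{equation}\label{eq:rotor}
i\partial_t\psi=-\partial_\theta^2\psi+(u_1\cos\theta+u_2\sin\theta)\psi ,
\end{equation}
with cost function $\frac12(u_1^2+u_2^2)$. In the original model~\cite{BCCS} the two fields depend only on $t$. In~\cite[Section 5]{BM} both $t$ and $\theta$ are base coordinates, and the controls found there satisfy $u_1\sin\theta=u_2\cos\theta$. No nonzero pair of functions of $t$ alone does so. This relation selects the cheapest pair that produces a given potential $V=u_1\cos\theta+u_2\sin\theta$. The problem described by those equations is therefore
\begin{equation}\label{eq:problem}
i\partial_t\psi=-\partial_\theta^2\psi+V(t,\theta)\psi,\quad
\psi(0)=\psi_0,\quad \psi(T)=\psi_1,\qquad \frac12\iint V^2\to\min .
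\end{equation}
The computation in~\cite{BM} is local, and abnormal extremals are postponed to future work. Here we ask whether~\eqref{eq:problem} has solutions, how much they cost, and whether the normal equations detect all of them.

Let us first recall what is known. With finitely many bounded spatial profiles, exact controllability in $L^2$ is impossible~\cite{BMS}. It can be recovered locally in smoother spaces~\cite{BL}. On the circle, five profiles give exact controllability in any time between unit states in $H^2$, by a theorem of Nersesyan~\cite{N}, and within a class of nowhere vanishing states of lower regularity, by a theorem of Buffe, Duca and Robert~\cite{BDR}. These theorems use far fewer controls than~\eqref{eq:problem}, but they state no bound on the energy. The size of scalar controls is studied in~\cite{BCC}.

Existence and optimality conditions are available when the target is only penalized, see for instance~\cite{FZC}. Exact targets are treated in~\cite{YLO} for bilinear systems in which weak convergence of the controls implies strong convergence of the states. Problem~\eqref{eq:problem} does not have this property, so the direct method does not apply. The Maximum Principle cannot be taken for granted either: under an end-point constraint of infinite codimension, a minimizer may be neither normal nor abnormal~\cite{Ar,LY}.

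We prove the following for every $T>0$ and every $\psi_0$ in the unit sphere $S$ of $L^2$, the circle having total measure one.
\begin{enumerate}
\item The end point of any control can be moved exactly to any point of $S$ at spherical distance $\alpha$, for an extra energy of at most $\alpha(2\pi-\alpha)/T+\eps$, with $\eps>0$ arbitrary. The infimum in~\eqref{eq:problem} never exceeds $7\pi^2/(8T)$ (Theorem~\ref{thm:cost}). The orders $1/T$ and $\alpha$ are sharp.
\item Every local minimizer is normal, with a costate of norm at most $2\pi/T$ (Theorem~\ref{thm:PMP}). No smaller constant works for $\psi_0=1$ (Proposition~\ref{prop:sharp}).
\item There is a compact set $K\subset S$ such that~\eqref{eq:problem} has a solution for every $\psi_1\notin K$. The solution is unique for a dense $G_\delta$ set of targets (Theorem~\ref{thm:exist}).
\end{enumerate}
Moreover, if the moduli of the Fourier coefficients of $\psi_0$ and $\psi_1$ do not all agree, a solution exists for all large $T$. If $\psi_0=e^{im\theta}$ and $T$ exceeds an absolute constant, a solution exists for every target (Theorem~\ref{thm:long}). We do not decide whether, in general, $K$ can contain a target without a solution.

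The proofs borrow several ideas. Fast oscillations as a source of new directions are classical~\cite{SL}, and an iteration of high-frequency corrections for the periodic Schr\"odinger equation appears in~\cite{Ch}. Our perturbation passes through an auxiliary level, along curves modelled on the optimal transfers for two and three levels in~\cite{BCGGJ}. Normality then follows by Clarke's exact penalization~\cite{Cl}. Ekeland's principle reduces existence to a Palais--Smale property, as in~\cite{CDZ} for ordinary differential equations. To establish that property we use Molinet's description of weak limits for the periodic cubic equation~\cite{Mo}, see also~\cite{OS}. The main new point is that two separate computations give the same number: the bound $2\pi/T$ on the costate is exactly the first norm at which compactness can be lost.

Section~\ref{sec:setting} states the problem. Section~\ref{sec:PMP} constructs the perturbations and proves the Maximum Principle. Existence is the subject of Sections~\ref{sec:exist} and~\ref{sec:long}, and Section~\ref{sec:examples} contains the examples on sharpness.

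Throughout, $\T=\mathbb{R}/2\pi\mathbb{Z}$ carries the measure $d\theta/2\pi$. We write $\cH=L^2(\T;\mathbb{C})$, with product $\langle f,g\rangle=\int_\T\bar fg$ and norm $\|\cdot\|$. The norm of $L^r((0,T)\times\T)$ is $\|\cdot\|_r$, and that of $L^r(I\times\T)$ is $\|\cdot\|_{r,I}$.

\section{Optimal control problem for a molecule driven by angle-dependent fields}\label{sec:setting}

The unit sphere $S\subset\cH$ has distance $d(f,g)=\arccos\re\langle f,g\rangle$ and tangent spaces $T_fS=\{g:\re\langle f,g\rangle=0\}$. Put
\[
\cU=L^2((0,T)\times\T;\mathbb{R}),\qquad X=C([0,T];\cH)\cap L^4((0,T)\times\T),
\]
and $L_V=i\partial_t+\partial_\theta^2-V$ for $V\in\cU$. The free group $U_0(t)=e^{it\partial_\theta^2}$ has period $2\pi$.

For an interval $I=[s,s+\delta]$ with $\delta\le2\pi$, let $f^I(t)=U_0(t-s)f(s)$. With an absolute constant $C$,
\begin{equation}\label{eq:Str}
\begin{gathered}
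\|f^I\|_{4,I}\le C\delta^{1/8}\|f(s)\|,\\
\|f-f^I\|_{4,I}+\delta^{1/8}\sup_I\|f-f^I\|\le C\delta^{1/4}\|L_0f\|_{4/3,I}.
\end{gathered}
\end{equation}
Indeed, Bourgain~\cite{Bo} proved that $\|g\|_{L^4(\T^2)}^2\le C\sum(1+|m+n^2|)^{3/4}|g_{mn}|^2$ for $g=\sum g_{mn}e^{i(mt+n\theta)}$. The first line follows by applying this to $f^I$ times a cutoff in time, whose $H^{3/8}$ norm is $O(\delta^{1/8})$. The second follows from the first by duality and the Christ--Kiselev lemma~\cite{CK}.

\begin{prop}\label{prop:wp}
\begin{enumerate}
\item For $V\in\cU$, $f_0\in\cH$ and $G\in L^{4/3}$, the problem $L_Vf=G$, $f(0)=f_0$ has a unique solution in $X$. It depends smoothly on $(V,f_0,G)$, and this dependence is Lipschitz on bounded sets. Two such solutions satisfy
\begin{equation}\label{eq:product}
\frac{d}{dt}\langle g,f\rangle=\langle g,-iL_Vf\rangle+\langle -iL_Vg,f\rangle .
\end{equation}
\item For $r\in\cU$ and data in $\cH^2$ at $t=0$, or at $t=T$, the system
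\begin{equation}\label{eq:normal}
L_V\psi=L_Vp=0,\qquad V=\im(\bar p\psi)+r
\end{equation}
has a unique solution in $X^2$. It is a Lipschitz function of $r$ and of the data on bounded sets.
\end{enumerate}
\end{prop}

\begin{proof}
We have $\|Vf\|_{4/3}\le\|V\|_2\|f\|_4$ and $\|\bar p\psi\|_2\le\|p\|_4\|\psi\|_4$. By~\eqref{eq:Str}, both Duhamel equations are solved by contraction on intervals whose length depends only on the norms of the given quantities. In (i) the equation is affine in $f$ and in $V$, which gives smoothness. Identity~\eqref{eq:product} follows by mollifying in $\theta$. It shows that $\|\psi(t)\|$ and $\|p(t)\|$ are constant in (ii), so a bounded number of steps covers $[0,T]$.
\end{proof}

In particular, the propagator $U_V(t)$ of $L_Vf=0$ is unitary, and
\begin{equation}\label{eq:Duh}
\|f(t)\|\le\|f(0)\|+\int_0^t\|L_Vf(s)\|\,ds .
\end{equation}
Fix $\psi_0\in S$ and define
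\[
F(V)=U_V(T)\psi_0,\qquad J(V)=\tfrac12\|V\|_2^2,\qquad E(\psi_1)=\inf\{J(V):F(V)=\psi_1\}.
\]

\begin{state}[\textbf{Minimum-energy problem}]\label{st:OCP}
Given $T>0$ and $\psi_0,\psi_1\in S$, find $V\in\cU$ such that
\begin{enumerate}
\item $F(V)=\psi_1$;
\item $J(V)=E(\psi_1)$.
\end{enumerate}
\end{state}

A \emph{local minimizer} is a control $V$ that minimizes $J$ among the controls near $V$ in $\cU$ with the same end point. Let $\psi(t)=U_V(t)\psi_0$. A \emph{costate} of $V$ is a solution $p\in X$ of $L_Vp=0$ with $p(0)\in T_{\psi_0}S$. Then $p(t)\in T_{\psi(t)}S$ for all $t$, and $\|p(t)\|$ is a constant, written $\|p\|$.

The differential of $F$ is $F'(V)W=f(T)$, where $L_Vf=W\psi$ and $f(0)=0$. By~\eqref{eq:product}, every solution of $L_Vp=0$ satisfies
\begin{equation}\label{eq:adjoint}
\re\langle p(T),F'(V)W\rangle=\iint W\im(\bar p\psi).
\end{equation}
Accordingly, $V$ is called \emph{normal} if $V=\im(\bar p\psi)$ for some costate, and \emph{abnormal} if $\im(\bar p\psi)=0$ for some nonzero costate. It is \emph{strictly abnormal} if it is abnormal and not normal.

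For $\zeta\in T_{\psi_0}S$, let $V[\zeta]$ be the normal control given by~\eqref{eq:normal} with $r=0$ and initial data $(\psi_0,\zeta)$. We put $\Exp(\zeta)=F(V[\zeta])$.

\begin{remark}
With $\psi=q^1+iq^2$ and $ip=p^2_5+ip^2_6$, normality reads $V=p^2_5q^1+p^2_6q^2$. This is the formula of~\cite[Section 5]{BM}. With $f_\pm=(\psi\pm ip)/2$, the normal equations become the Manakov system~\cite{Ma} in its version with mixed signs,
\[
i\partial_tf_\pm=-\partial_\theta^2f_\pm+(|f_+|^2-|f_-|^2)f_\pm .
\]
An integrable optimality system also arises for the heat equation with a potential~\cite{KL}. We make no use of integrability.
\end{remark}

\section{High-frequency perturbations and Pontryagin's Maximum Principle}\label{sec:PMP}

\subsection{Elementary perturbations and the cost of moving the end point}

Our elementary perturbation sends part of the state to a very high rotational level and brings it back in another direction. It tends weakly to zero, so in the limit its energy simply adds to that of the reference control. Set
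\[
\omega(\alpha)=\frac{\alpha(2\pi-\alpha)}{T},\qquad 0\le\alpha\le\pi .
\]

\begin{prop}\label{prop:pert}
Let $V\in\cU$, $\psi_1\in S$, $\alpha=d(F(V),\psi_1)$ and $\eps>0$. There is $W\in\cU$ such that $d(F(V+W),\psi_1)\le\eps$ and
\begin{equation}\label{eq:extra}
J(W)\le\omega(\alpha)+\eps,\qquad J(V+W)\le J(V)+\omega(\alpha)+\eps .
\end{equation}
\end{prop}

\begin{proof}
Let $\eta=U_V(T)^{-1}\psi_1$, so that $d(\psi_0,\eta)=\alpha$. In the first two steps we assume that $V$, $\psi_0$ and $\eta$ are smooth and that $0<\alpha<\pi$.

\emph{Step 1: the limit motion.} Write $\eta=\cos\alpha\,\psi_0+\sin\alpha\,\xi$, where $\xi\in S$ is smooth and $\langle\psi_0,\xi\rangle=ic$ with $c$ real. Put
\[
\nu=\frac\pi T,\qquad \mu=\frac{\pi-\alpha}{T},\qquad R=\sqrt{\nu^2-\mu^2},
\]
\[
a_1(t)=\cos(\mu t)\psi_0-\sin(\mu t)\xi,\qquad a_2(t)=\sin(\mu t)\psi_0+\cos(\mu t)\xi .
\]
Then $\|a_1\|=1$, $\langle a_1,a_2\rangle=ic$, $\dot a_1=-\mu a_2$ and $\dot a_2=\mu a_1$. Define
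\[
\phi=\cos(\nu t)a_1+\frac\mu\nu\sin(\nu t)a_2,\qquad
b=\frac R\nu e^{i\mu ct}\sin(\nu t),\qquad w=Re^{-i\mu ct}a_1 .
\]
Differentiation gives
\begin{equation}\label{eq:limit}
\dot\phi=-bw,\qquad \dot b=\langle w,\phi\rangle .
\end{equation}
Moreover $\phi(0)=\psi_0$, $\phi(T)=\eta$, $b(0)=b(T)=0$ and $\int_0^T\|w\|^2dt=TR^2=\omega(\alpha)$.

\emph{Step 2: realization by a real potential.} The functions $\Phi=U_V(t)\phi(t)$ and $g=U_V(t)w(t)$ are smooth, and $L_V\Phi=-ibg$. With $v(t)=\int_\T V$ and $N\in\mathbb{N}$, set
\[
\Theta=\exp i\Big(N\theta-N^2t-\int_0^tv\Big),\qquad W_N=i\bar g\Theta-ig\Theta^{-1}.
\]
The potentials $W_N$ are real and uniformly bounded. By the Riemann--Lebesgue lemma, $W_N\wto0$ in $\cU$ and $J(W_N)\to\|g\|_2^2=\omega(\alpha)$. A direct computation gives
\begin{equation}\label{eq:residual}
L_{V+W_N}(\Phi+b\Theta)=h\Theta+ig\Phi\Theta^{-1}-ib\bar g\Theta^2,\qquad h=i\dot b-i\bar g\Phi+(v-V)b .
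\end{equation}
By~\eqref{eq:limit} and unitarity, $\int_\T h=0$. Hence $h=\partial_\theta H$ for a smooth periodic function $H$. For any fixed smooth function $a$ and integer $m$,
\[
L_{V+W_N}(a\Theta^m)=\big((m-m^2)N^2a+2imN\partial_\theta a+O(1)\big)\Theta^m
\]
uniformly in $(t,\theta)$. Since $m-m^2=-2$ for $m=-1$ and $m=2$, the function
\[
\Psi_N=\Phi+b\Theta-\frac{H\Theta}{2iN}+\frac{ig\Phi\Theta^{-1}-ib\bar g\Theta^2}{2N^2}
\]
satisfies $L_{V+W_N}\Psi_N=O(1/N)$, by~\eqref{eq:residual}. Its values at $0$ and $T$ are $\psi_0+O(1/N)$ and $\psi_1+O(1/N)$. By~\eqref{eq:Duh}, $F(V+W_N)\to\psi_1$.

\emph{Step 3: general data.} Approximate $V$, $\psi_0$ and $\eta$ by a smooth real potential and two smooth unit vectors at distance $\tilde\alpha\in(0,\pi)$. Let $W_N$ be the sequence built from these data. Since $W_N\wto0$,
\[
J(W_N)\to\omega(\tilde\alpha)\le\pi^2/T,\qquad J(V+W_N)\to J(V)+\omega(\tilde\alpha).
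\]
By the Lipschitz property in Proposition~\ref{prop:wp}, $\limsup\|F(V+W_N)-\psi_1\|$ is at most a fixed constant times the approximation error. It remains to take this error small and then $N$ large.
\end{proof}

The proof also shows that $F$ is nowhere weakly continuous.

\begin{thm}[Exact transfer and its cost]\label{thm:cost}
Let $T>0$ and $\psi_0\in S$. In Proposition~\ref{prop:pert} one can require $F(V+W)=\psi_1$. Consequently $F$ maps $\cU$ onto $S$, and for all $\psi_1,\psi_2\in S$,
\begin{gather}
|E(\psi_1)-E(\psi_2)|\le\omega(d(\psi_1,\psi_2))\le\frac{2\pi}{T}\,d(\psi_1,\psi_2),\label{eq:Lip}\\
E(\psi_1)\le\min\Big\{\omega\big(d(\psi_1,U_0(T)\psi_0)\big),\ \frac{7\pi^2}{8T}\Big\}.\label{eq:bound}
\end{gather}
\end{thm}

\begin{proof}
Apply Proposition~\ref{prop:pert} successively to the controls $V+W_0+\dots+W_{j-1}$, with tolerance $4^{-j}\delta$, to obtain $W_j$ for $j\ge0$. For $j\ge1$ we have $J(W_j)\le(1+8\pi/T)4^{-j}\delta$. Thus $W=\sum_{j\ge0}W_j$ converges in $\cU$, and $\|W-W_0\|_2=O(\sqrt\delta)$. By continuity $F(V+W)=\psi_1$, and~\eqref{eq:extra} holds when $\delta$ is small. This gives~\eqref{eq:Lip}, and the choice $V=0$ gives the first bound in~\eqref{eq:bound}.

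The two constant controls $\pm\pi/(2T)$ have energy $\pi^2/(8T)$ and opposite end points. One of these end points is within distance $\pi/2$ of $\psi_1$. Since $\omega$ is increasing and $\omega(\pi/2)=3\pi^2/(4T)$, the second bound follows.
\end{proof}

\subsection{Pontryagin's Maximum Principle in normal form}

Theorem~\ref{thm:cost} allows us to replace the constraint by a penalty. For a target $\psi_1$, let
\[
P(V)=J(V)+\frac{2\pi}{T}\,d(F(V),\psi_1).
\]
By~\eqref{eq:Lip}, $\inf_\cU P=E(\psi_1)$.

\begin{prop}\label{prop:mult}
Let $V\in\cU$ and $\eps\ge0$. Suppose that $P(V')\ge P(V)-\eps\|V'-V\|_2$ for all $V'$ near $V$. Then $V$ has a costate $p$ with $\|p\|\le2\pi/T$ and $\|V-\im(\bar p\psi)\|_2\le\eps$.
\end{prop}

\begin{proof}
Take $V'=V-sW$, use the triangle inequality for $d$, and let $s\downarrow0$. We obtain
\[
\iint VW\le\frac{2\pi}{T}\|F'(V)W\|+\eps\|W\|_2\qquad\text{for all }W\in\cU .
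\]
Since $F'(V)W\in T_{F(V)}S$, identity~\eqref{eq:adjoint} shows that the right-hand side is the support function of the set
\[
\{\im(\bar p\psi)+r:\ p\text{ a costate},\ \|p\|\le2\pi/T,\ \|r\|_2\le\eps\}\subset\cU .
\]
This set is convex and weakly compact. By the separation theorem, it contains $V$.
\end{proof}

\begin{thm}[Maximum Principle]\label{thm:PMP}
Let $T>0$ and $\psi_0\in S$, and let $V$ be a local minimizer with trajectory $\psi$. Then $V$ has a costate $p$ such that
\begin{enumerate}
\item $V=\im(\bar p\psi)$, that is, $V(t,\theta)$ maximizes $u\mapsto u\im(\bar p\psi)(t,\theta)-\frac12u^2$ almost everywhere;
\item $\|p\|\le2\pi/T$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\psi_1=F(V)$. If $V'$ is close to $V$, then $\alpha=d(F(V'),\psi_1)$ is small. For small $\eps$, Theorem~\ref{thm:cost} gives a small $W$ with $F(V'+W)=\psi_1$. Local minimality then yields
\[
J(V)\le J(V'+W)\le J(V')+\omega(\alpha)+\eps\le P(V')+\eps .
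\]
Hence $V$ is a local minimum of $P$, and Proposition~\ref{prop:mult} applies with $\eps=0$.
\end{proof}

\section{Existence of optimal controls outside a compact set of targets}\label{sec:exist}

\subsection{Weak limits of normal extremals}

We say that $f_n\in X$ \emph{converges weakly with its source} to $f\in X$ if $f_n(0)\wto f(0)$ in $\cH$ and $L_0f_n\wto L_0f$ in $L^{4/3}$. By Proposition~\ref{prop:wp}, the sequence is then bounded in $X$. It converges weakly in $L^4$, and $f_n(t)\wto f(t)$ for every $t$.

Consider the bounded real-trilinear map $\cN\colon X^3\to L^{4/3}$,
\[
\cN(f,g,h)=f\bar gh-\langle g,f\rangle h-\langle g,h\rangle f .
\]
The next statement is a trilinear form of the weak continuity used in~\cite{Mo,OS}. We include a proof.

\begin{prop}\label{prop:Wick}
If $f_n,g_n,h_n$ converge weakly with their sources to $f,g,h$, then $\cN(f_n,g_n,h_n)\wto\cN(f,g,h)$ in $L^{4/3}$.
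\end{prop}

\begin{proof}
Suppose first that all the functions are free solutions, and view them on $\T^2$. Denote by hats the Fourier coefficients of the initial values. The coefficient of $e^{ik\theta}$ in $\cN(f,g,h)$ is
\[
\sum_{l,m\ne0}\hat f(k+l)\,\overline{\hat g(k+l+m)}\,\hat h(k+m)\,e^{-i(k^2-2lm)t}
-\hat f(k)\,\overline{\hat g(k)}\,\hat h(k)\,e^{-ik^2t}.
\]
A nonzero integer has finitely many divisors. Thus every space-time Fourier coefficient is a finite sum, and it passes to the limit. Together with the bound in $L^{4/3}(\T^2)$, this proves weak convergence.

In general, divide $[0,T]$ into intervals $I$ of length $\delta$, and replace $f_n$ by $f_n^I$ on each of them. By~\eqref{eq:Str} and the inclusion $\ell^{4/3}\subset\ell^4$, the total error is $O(\delta^{1/4})$ in $L^4$ and $O(\delta^{1/8})$ in $L^\infty(0,T;\cH)$, uniformly in $n$. Do the same for $g_n$, $h_n$ and the three limits. The values of $\cN$ change by $O(\delta^{1/8})$ in $L^{4/3}$. The free case applies on each $I$, and we conclude by letting $\delta\to0$.
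\end{proof}

For normal extremals, the mass that escapes to high frequencies can be computed exactly.

\begin{prop}\label{prop:defect}
Let $\zeta_n\in T_{\psi_0}S$ satisfy $\zeta_n\wto\zeta$ and $\|\zeta_n\|\to\rho>0$. Let $\psi_n$ be the trajectory of $V[\zeta_n]$. Along a subsequence, $\psi_n(t)$ has a weak limit $\psi(t)$ for every $t\in[0,T]$, and
\begin{equation}\label{eq:defect}
1-\|\psi(t)\|^2=\Big(1-\frac{\|\zeta\|^2}{\rho^2}\Big)\sin^2\frac{\rho t}{2}.
\end{equation}
\end{prop}

\begin{proof}
Let $V_n=V[\zeta_n]$ and let $p_n$ be its costate with $p_n(0)=\zeta_n$. The sources $V_n\psi_n$ and $V_np_n$ are bounded in $L^{4/3}$. Along a subsequence, $\psi_n$ and $p_n$ therefore converge weakly with their sources to some $\psi,p\in X$. We may also assume that the purely imaginary constants $\langle p_n,\psi_n\rangle$ converge to $i\kappa$. Define the continuous functions of time
\[
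x=1-\|\psi\|^2,\qquad y=\rho^2-\|p\|^2,\qquad z=i\kappa-\langle p,\psi\rangle .
\]
Since $\psi_n(0)=\psi_0$, we have $x(0)=z(0)=0$ and $y(0)=\rho^2-\|\zeta\|^2$.

Apply Proposition~\ref{prop:Wick} to each term of
\[
2iV_n\psi_n=\psi_n\bar p_n\psi_n-p_n\bar\psi_n\psi_n,\qquad
2iV_np_n=\psi_n\bar p_np_n-p_n\bar\psi_np_n .
\]
The two weak limits are
\[
2i\im(\bar p\psi)\psi+(2z-\bar z)\psi-xp,\qquad
2i\im(\bar p\psi)p+(z-2\bar z)p+y\psi .
\]
With the real potential $V=\im(\bar p\psi)+\im z$, this means that
\[
-iL_V\psi=\tfrac12(xp-z\psi),\qquad -iL_Vp=\tfrac12(\bar zp-y\psi).
\]
Now use~\eqref{eq:product} and $\re\langle p,\psi\rangle=-\re z$:
\begin{align*}
-\dot x&=-x\re z-(1-x)\re z=-\re z,\\
-\dot y&=(\rho^2-y)\re z+y\re z=\rho^2\re z,\\
-\dot z&=\tfrac12x(\rho^2-y)-\tfrac12y(1-x)=\tfrac12(\rho^2x-y).
\end{align*}
Hence $y=y(0)-\rho^2x$ and $\ddot x=\frac12y(0)-\rho^2x$, with $x(0)=\dot x(0)=0$. The solution is~\eqref{eq:defect}.
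\end{proof}

\subsection{Convergence of minimizing sequences}

A sequence $V_n\in\cU$ is \emph{minimizing} for $\psi_1$ if $F(V_n)\to\psi_1$ and $J(V_n)\to E(\psi_1)$. Such sequences exist by Theorem~\ref{thm:cost}. Any limit in $\cU$ of a subsequence solves Statement~\ref{st:OCP}. Let
\[
\Sigma=\{\zeta\in T_{\psi_0}S:\|\zeta\|=2\pi/T\},\qquad K=\overline{\Exp(\Sigma)}\subset S .
\]

\begin{prop}\label{prop:alt}
If a minimizing sequence for $\psi_1$ has no convergent subsequence in $\cU$, then there is a minimizing sequence for $\psi_1$ of the form $V[\zeta_n]$ with $\zeta_n\in\Sigma$. In particular, $\psi_1\in K$.
\end{prop}

\begin{proof}
Let $V_n$ be the given sequence. The functional $P$ is continuous and $P(V_n)\to\inf P$. Ekeland's principle~\cite{Ek} gives $\eps_n\to0$ and controls $V_n'$ such that
\[
\|V'_n-V_n\|_2\le\eps_n,\qquad P(V)\ge P(V_n')-\eps_n\|V-V_n'\|_2\quad\text{for all }V\in\cU .
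\]
By Proposition~\ref{prop:mult}, the trajectory of $V_n'$ and one of its costates solve~\eqref{eq:normal} with $\|r\|_2\le\eps_n$. The initial value $\zeta_n$ of this costate has norm at most $2\pi/T$. Proposition~\ref{prop:wp}(ii) gives $\|V[\zeta_n]-V_n\|_2\to0$. Since $F$ and $J$ are Lipschitz on bounded sets, $V[\zeta_n]$ is minimizing. Moreover, $\zeta_n$ has no convergent subsequence.

Pass to a subsequence with $\zeta_n\wto\zeta$ and $\|\zeta_n\|\to\rho$. The convergence is not strong, so $\|\zeta\|<\rho\le2\pi/T$. Since $\Exp(\zeta_n)\to\psi_1\in S$, the left-hand side of~\eqref{eq:defect} vanishes at $t=T$. Thus $\sin(\rho T/2)=0$, which forces $\rho=2\pi/T$. Replacing $\zeta_n$ by $\rho\zeta_n/\|\zeta_n\|$ changes $V[\zeta_n]$ by $o(1)$.
\end{proof}

\begin{thm}[Existence and generic uniqueness]\label{thm:exist}
For every $T>0$ and $\psi_0\in S$:
\begin{enumerate}
\item $K$ is compact in the norm topology, and hence nowhere dense in $S$;
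\item if $\psi_1\in S\setminus K$, every minimizing sequence has a subsequence that converges in $\cU$ to a solution of Statement~\ref{st:OCP};
\item there is exactly one solution for all $\psi_1$ in a dense $G_\delta$ subset of $S$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Let $\zeta_n\in\Sigma$. By Proposition~\ref{prop:defect} with $\rho=2\pi/T$, a subsequence of $\Exp(\zeta_n)$ converges weakly to a vector of norm one. It therefore converges strongly.

(ii) This follows from Proposition~\ref{prop:alt}.

(iii) We adapt an argument from sub-Riemannian geometry~\cite{RT}. Extend $E$ to $\cH$ by $E(f)=E(f/\|f\|)$ and $E(0)=0$. A finite lower semicontinuous function on a real Hilbert space has a proximal subgradient at a dense set of points~\cite[Chapter 1]{CLSW}. By homogeneity, for a dense set of $\psi_1\in S$ there are $\zeta_1\in\cH$ and $C$ such that
\[
E(f)\ge E(\psi_1)+\re\langle\zeta_1,f-\psi_1\rangle-C\|f-\psi_1\|^2\qquad\text{for $f$ near $\psi_1$}.
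\]
Let $V$ be a solution for such a target. Then $J(V+sW)\ge E(F(V+sW))$, with equality at $s=0$. It follows that $\iint VW=\re\langle\zeta_1,F'(V)W\rangle$ for all $W$. By~\eqref{eq:adjoint}, $V$ is given by~\eqref{eq:normal} with $r=0$ and final data $(\psi_1,\zeta_1)$. Hence it is unique.

Let $O_m$ be the set of targets in $S\setminus K$ whose set of solutions has diameter less than $1/m$. We have just shown that $O_m$ is dense. Since $E$ is continuous, solutions for targets tending to $\psi_1$ form a minimizing sequence for $\psi_1$. By (ii), $O_m$ is therefore open. Baire's theorem applied to $\bigcap_mO_m$ ends the proof.
\end{proof}

\section{Existence of optimal controls for long times}\label{sec:long}

For large $T$ the set $K$ can be located by averaging. Denote by $\hat f(k)$ the Fourier coefficients of $f\in\cH$. The change in the populations of the levels $e^{ik\theta}$ is measured by
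\[
\Delta(\psi_0,\psi_1)=\Big(\sum_k\big(|\hat\psi_1(k)|-|\hat\psi_0(k)|\big)^2\Big)^{1/2}.
\]
To a pair $(\psi,q)\in\cH^2$ we associate the self-adjoint operator
\[
\gamma f=\frac1{2i}\big(\langle q,f\rangle\psi-\langle\psi,f\rangle q\big).
\]
Let $(\gamma_{kl})$ be its matrix in the basis $e^{ik\theta}$, let $D$ be its diagonal part, and let $\kappa=\im\langle q,\psi\rangle$ be its trace. If $\psi,q\in S$ and $\re\langle q,\psi\rangle=0$, then
\begin{equation}\label{eq:gamma}
(2\gamma-\kappa)\psi=iq,\qquad(2\gamma-\kappa)q=-i\psi,\qquad\sum_{k,l}|\gamma_{kl}|^2=\frac{1+\kappa^2}{2}.
\end{equation}

\begin{prop}\label{prop:avg}
Let $T\ge2\pi$, $\psi_0\in S$ and $\zeta\in\Sigma$. Let $\gamma$, $D$ and $\kappa$ be associated with $(\psi_0,\zeta/\|\zeta\|)$. With an absolute constant $C$,
\[
\Delta(\psi_0,\Exp(\zeta))\le\frac CT,\qquad
TJ(V[\zeta])\ge\pi^2\Big(1+3\kappa^2-2\sum_k\gamma_{kk}^2\Big)-\frac CT .
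\]
\end{prop}

\begin{proof}
Let $(\psi,p)$ be the extremal with data $(\psi_0,\zeta)$. Put $\rho=2\pi/T\le1$ and $q=p/\rho$, so that $V[\zeta]=\rho\im(\bar q\psi)$. All constants below are absolute.

Let $t_j=2\pi j$ and $I=[t_j,t_{j+1}]\cap[0,T]$. Proposition~\ref{prop:wp}, applied on $I$, bounds $\|\psi\|_{4,I}$ and $\|q\|_{4,I}$. By~\eqref{eq:Str}, both $\psi-\psi^I$ and $q-q^I$ are $O(\rho)$ in $L^4(I\times\T)$ and in $C(I;\cH)$.

Suppose that $I$ is a full period. Let $\gamma^j$ and $D^j$ be associated with $(\psi(t_j),q(t_j))$; the trace is still $\kappa$. Then
\[
\sigma_j:=\im\big(\overline{q^I}\psi^I\big)=\kappa+\sum_{k\ne l}\gamma^j_{kl}\,e^{i(k-l)\theta-i(k^2-l^2)t}.
\]
The map $(k,l)\mapsto(k-l,k^2-l^2)$ is injective on $\{k\ne l\}$. By Parseval's identity and~\eqref{eq:gamma},
\begin{equation}\label{eq:period}
\frac1{2\pi}\|\sigma_j\|_{2,I}^2=\frac{1+3\kappa^2}{2}-\sum_k(\gamma^j_{kk})^2 .
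\end{equation}
By the same injectivity and Duhamel's formula, for $f=\psi$ and $f=q$,
\begin{align*}
f(t_{j+1})&=f(t_j)-i\rho\int_IU_0(-t)\big(\sigma_jf^I\big)\,dt+O(\rho^2)\\
&=f(t_j)-2\pi i\rho\,(\gamma^j-D^j+\kappa)f(t_j)+O(\rho^2).
\end{align*}

Up to $O(\rho^2)$, this is an Euler step of size $2\pi\rho$ for the system
\[
\frac{df}{ds}=-i\big(\gamma(s)-D(s)+\kappa(s)\big)f,\qquad f=\psi,q,
\]
whose coefficients are associated with the current pair. The vector field is a continuous cubic polynomial on $\cH^2$, so it is smooth with bounded derivatives on bounded sets. As for finitely many levels~\cite{BCG}, the system is solved explicitly by
\[
f(s)=e^{is(D-\kappa)}e^{-is\gamma}f(0).
\]
Indeed, along this curve $\gamma(s)=e^{isD}\gamma e^{-isD}$, whose diagonal is $D$. The slow times $s=\rho t_j$ stay in $[0,2\pi]$. The discrete Gronwall lemma therefore shows that $(\psi(t_j),q(t_j))$ is within $O(\rho)$ of the explicit solution at $s=\rho t_j$.

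It follows that $\sum_k(\gamma^j_{kk})^2=\sum_k\gamma_{kk}^2+O(\rho)$. The energy of $V[\zeta]$ on a full period is $\frac12\rho^2(\|\sigma_j\|_{2,I}^2+O(\rho))$. Summing~\eqref{eq:period} over the $\lfloor T/2\pi\rfloor$ full periods gives the second inequality.

Taking into account the last, incomplete period, we also have
\[
\Exp(\zeta)=U_0(T)e^{2\pi i(D-\kappa)}e^{-2\pi i\gamma}\psi_0+O(\rho).
\]
By~\eqref{eq:gamma}, $(2\gamma-\kappa)^2\psi_0=\psi_0$, so $e^{-2\pi i\gamma}\psi_0=-e^{-i\pi\kappa}\psi_0$. The other factors are diagonal and unitary. This gives the first inequality.
\end{proof}

\begin{thm}[Existence for long times]\label{thm:long}
There is an absolute constant $C_0$ such that Statement~\ref{st:OCP} has a solution in each of the following cases:
\begin{enumerate}
\item $T\Delta(\psi_0,\psi_1)>C_0$;
\item $T>C_0$, $\psi_0=e^{im\theta}$ for some $m\in\mathbb{Z}$, and $\psi_1\in S$ is arbitrary;
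\item $T>C_0$, $|\hat\psi_0(k)|\le1/5$ for all $k$, and $\psi_1\in S$ is arbitrary.
\end{enumerate}
\end{thm}

\begin{proof}
Since $\Delta\le\sqrt2$, each case implies $T\ge2\pi$ once $C_0$ is large. In case (i), Proposition~\ref{prop:avg} shows that $\psi_1\notin K$.

In case (ii), $\sum\gamma_{kk}^2=\kappa^2$ for every $\zeta\in\Sigma$. In case (iii), $|\gamma_{kk}|\le|\hat\psi_0(k)||\hat\zeta(k)|/\|\zeta\|$ gives $\sum\gamma_{kk}^2\le1/25$. In both cases $TJ(V[\zeta])\ge\frac{23}{25}\pi^2-C/T$ on $\Sigma$. On the other hand, $TE(\psi_1)\le\frac78\pi^2$ by~\eqref{eq:bound}, and $\frac78<\frac{23}{25}$. For large $T$, no sequence $V[\zeta_n]$ with $\zeta_n\in\Sigma$ is minimizing. Proposition~\ref{prop:alt} then gives a solution.
\end{proof}

\section{Examples: abnormal controls and sharpness of the estimates}\label{sec:examples}

\subsection{Rotation of a standing wave}

Let $\psi_0=\sqrt2\cos\theta$ and $\xi=\sqrt2\sin\theta$. Every control $V=v(t)$ is abnormal, with costate $U_V(t)\xi$. For a normal control, $\int_\T V=\im\langle p,\psi\rangle$ does not depend on $t$. Hence every nonconstant $v(t)$ is strictly abnormal.

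For this initial state the cost of a small displacement is linear, not quadratic.

\begin{prop}
For $T>0$, $0\le\alpha\le\pi$ and $\psi_1=e^{-iT}\sqrt2\cos(\theta-\alpha)$,
\[
\frac{\sin\alpha}{2T}\le E(\psi_1)\le\frac{\alpha(2\pi-\alpha)}{T}.
\]
In particular, the orders $1/T$ and $\alpha$ in Theorem~\ref{thm:cost} are sharp.
\end{prop}

\begin{proof}
The upper bound is~\eqref{eq:bound}. Let $F(V)=\psi_1$, and put $\ell(t)=\int_0^t\|V(s)\|\,ds$ and $f=e^{it}\psi-\psi_0$. Estimate~\eqref{eq:Duh} applied to $e^{-it}f$ gives $\|f\|\le\sqrt2\,\ell$. Since $\xi$, $V$ and $\psi_0$ are real,
\[
\frac d{dt}\re\langle\xi,e^{it}\psi\rangle=\re\langle\xi,-iVf\rangle\le2\ell\dot\ell .
\]
Integration gives $\sin\alpha\le\ell(T)^2\le2TJ(V)$.
\end{proof}

\subsection{Change of phase of the ground state}

\begin{prop}\label{prop:sharp}
Let $T>0$, $\psi_0=1$ and $0<v<2\pi/T$. The constant control $V=v$ is a strict local minimizer. The only costate with $V=\im(\bar p\psi)$ is $p=-iv\psi$, and it has norm $v$. Hence the constant $2\pi/T$ in Theorem~\ref{thm:PMP} is optimal for every $T$.
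\end{prop}

\begin{proof}
\emph{Step 1: linearization.} Write the trajectory of $v+W$ as $e^{-ivt}(1+f)$, so that $L_0f=W(1+f)$. Then $f=f_1+O(\|W\|_2^2)$ in $X$, where $L_0f_1=W$ and $f_1(0)=0$.

Expand in the real basis $1$, $\sqrt2\cos n\theta$, $\sqrt2\sin n\theta$, and put $\Lambda=n^2$. Corresponding components $w$ of $W$ and $x+iy$ of $f_1$ satisfy
\[
\dot x=\Lambda y,\qquad\dot y=-\Lambda x-w .
\]
For $n=0$ we get $x=0$ and $y(T)=-\int_0^Tw$. For $n\ge1$, the Gram matrix of $\cos\Lambda t$ and $\sin\Lambda t$ on $(0,T)$ has least eigenvalue $\frac12(T-|\sin\Lambda T|/\Lambda)$. This is bounded below by a positive number independent of $n$. Hence $F'(v)$ maps $\cU$ onto $T_{F(v)}S$. By~\eqref{eq:adjoint}, the normal costate is unique.

\emph{Step 2: an inequality on the kernel.} We claim that
\begin{equation}\label{eq:Hess}
\iint W\re f_1\le\frac{T}{4\pi}\|W\|_2^2\qquad\text{whenever }f_1(T)=0 .
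\end{equation}
It suffices to treat one component with $n\ge1$. Then $x\in H_0^2(0,T)$ and $\Lambda w=Ax$, where $A=-\partial_t^2-\Lambda^2$. We must prove
\[
\int_0^TxAx\le\frac{T}{4\pi\Lambda}\int_0^T(Ax)^2 .
\]

Translate the interval to $(-T/2,T/2)$, and give $A$ the domain
\[
H_0^2\oplus\operatorname{span}\{\cos\Lambda t,\sin\Lambda t\}.
\]
This is a two-dimensional symmetric extension of an operator with deficiency indices $(2,2)$. It is therefore self-adjoint. It has compact resolvent and commutes with $t\mapsto-t$. By the spectral theorem, it is enough to show that each positive eigenvalue $\lambda^2-\Lambda^2$, with $\lambda>\Lambda$, is at least $4\pi\Lambda/T$.

Such an eigenvalue has $\cos\lambda t$ or $\sin\lambda t$ as an eigenfunction, and this function is orthogonal to the kernel. With $s=(\lambda-\Lambda)T/2$ and $s'=(\lambda+\Lambda)T/2$, orthogonality gives
\[
\frac{|\sin s|}{s}=\frac{|\sin s'|}{s'},\qquad0<s<s' .
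\]
The required bound is equivalent to $1/s-1/\pi\le1/s'$. This is clear if $s\ge\pi$. If $s<\pi$, then $s'>\pi$, because $(\sin s)/s$ decreases strictly on $(0,\pi]$. Hence $(\sin s)/s<1/\pi$, and so $s>\pi/2$. It follows that
\[
\frac1{s'}\ge\frac{\sin s}{s}\ge\frac{2(\pi-s)}{\pi s}\ge\frac1s-\frac1\pi .
\]
This proves~\eqref{eq:Hess}.

\emph{Step 3: comparison.} Let $W$ be small with $F(v+W)=F(v)$, that is, $f(T)=0$. Integrating $L_0f=W(1+f)$ gives $\iint W=-\iint W\re f$. Thus
\[
J(v+W)-J(v)=\tfrac12\|W\|_2^2-v\iint W\re f_1+O(\|W\|_2^3).
\]
Since $f_1(T)=O(\|W\|_2^2)$ and $F'(v)$ has closed range, $W$ is within $O(\|W\|_2^2)$ of $\ker F'(v)$. By~\eqref{eq:Hess},
\[
J(v+W)-J(v)\ge\Big(\frac12-\frac{vT}{4\pi}\Big)\|W\|_2^2+O(\|W\|_2^3),
\]
which is positive for small $W\ne0$.
\end{proof}

\section{Future work}

Outside the cases of Theorem~\ref{thm:long}, we do not know whether every target in $K$ admits an optimal control. By Proposition~\ref{prop:alt}, it would be enough to show that normal controls with costate of norm $2\pi/T$ never form a minimizing sequence. Proposition~\ref{prop:sharp} shows that local minimizers come arbitrarily close to that norm, which suggests that a global comparison is needed.

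It also remains to find the best constants in~\eqref{eq:Lip} and~\eqref{eq:bound}. The integrability of the normal equations may be useful for both questions.

\end{document}
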